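\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\sch}{\operatorname{sch}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\new}{\operatorname{new}}
\newcommand{\ev}[1]{\llbracket #1\rrbracket}
\newcommand{\test}[1]{\langle #1\rangle}
\newcommand{\triple}{\mathit{triple}}

\begin{document}

\title{The laws of the multiset relational algebra:\\
completeness relative to set semantics, and its limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multiset relational algebra (MRA) of Angles and Gutierrez consists of
projection, selection, join, arithmetic union and filter difference, and
captures the core of SPARQL. We give a finite list of equation schemes that
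derive every MRA identity valid on finite multiset databases from a single
premise, which says that a certain query is always empty under set semantics.
The premise cannot be avoided in general, but it is not needed when
differences are not nested.

We then show that no such theorem holds if one adds {\tt DISTINCT},
{\tt INTERSECT ALL}, {\tt EXCEPT ALL} or lattice union. No effective proof
system that is sound on each database is then complete, even if every
first-order sentence true in all finite databases may be used as a premise.
The same holds for core SPARQL patterns over RDF graphs. For patterns whose
filters never compare two variables, completeness from a single premise is
restored, even with {\tt DISTINCT}.
\end{abstract}

\section{Introduction}

A query optimizer works by applying identities, and duplicates change which
identities are true. The join of a multiset with itself is not that multiset.
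A selection by a disjunction is not the sum of two selections. Union,
intersection and difference each come in several versions, and each version
obeys its own rules. Lists of valid rules have been compiled since the work of
Dayal et al.~\cite{DGK} and Albert~\cite{Albert}.

Angles and Gutierrez~\cite{AG} asked which groups of multiset operators fit
well together. They showed that the core of SPARQL singles out one group,
which they called the \emph{Multiset Relational Algebra} (MRA). Its operators
are projection, selection, natural join, arithmetic union, and the
\emph{filter difference}, which deletes every copy of a tuple that occurs in
the second operand. Their evidence for the coherence of this group is that it
matches non-recursive multiset Datalog with safe negation. This describes what
the operators can express, but not which laws they satisfy.

Can all the laws be written down? One obstacle is already present for sets.
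MRA expresses first-order logic, so by Trakhtenbrot's theorem the expressions
that are empty on all finite databases cannot be enumerated~\cite{Libkin}.
The real question is whether multiplicities create a second obstacle:
\begin{quote}
If all true statements about set semantics are granted, is there a calculus
that derives all true identities of multiset semantics?
\end{quote}
We prove that for MRA there is one, and that it consists of finitely many
elementary equation schemes. We also prove that there is none once any other
of the multiset operators surveyed in~\cite{AG} is added. So among those
operators MRA is a maximal group with this property.
Table~\ref{table:results} lists the results.

\begin{table}[t]
\centering
\caption{{\sc Summary of results.} ``Relatively complete'' means that every
valid identity follows from the laws and one true emptiness statement.
``No proof system'' refers to Definition~\ref{def:system}.\smallskip}
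\small
\begin{tabular}{|p{5.2cm}|p{3.7cm}|l|}
\hline
Operators & Databases & Result \\ \hline\hline
MRA & finite multisets & relatively complete (Thm.~\ref{thm:relative}) \\ \hline
MRA & possibly infinite, with real multiplicities & complete (Thm.~\ref{thm:absolute}) \\ \hline
MRA, differences not nested & finite multisets & complete (Cor.~\ref{cor:flat}) \\ \hline
MRA and {\tt DISTINCT}, no comparison of two variables & finite sets, RDF graphs & relatively complete (Thm.~\ref{thm:rdf}) \\ \hline\hline
MRA (core SPARQL) & RDF graphs & no proof system (Thm.~\ref{thm:no}) \\ \hline
MRA and one of {\tt DISTINCT}, {\tt INTERSECT ALL}, {\tt EXCEPT ALL}, lattice union & finite multisets & no proof system (Thm.~\ref{thm:no}) \\ \hline
\end{tabular}
\label{table:results}
\end{table}

\paragraph{Contributions.}
The first contribution is the completeness theorem, which allows arbitrary
nesting of projection and difference. Its derivations use neither subtraction
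nor cancellation. They cut both sides of an identity into the same pieces.

The second contribution is the impossibility theorem. For the operators that
compare multiplicities it follows quickly from Hilbert's tenth problem. The
main cases are {\tt DISTINCT} and SPARQL, where no operator compares
multiplicities. For them we construct a certificate that two sets have the
same size. First-order logic can check the certificate, but cannot use it to
tell large sizes apart.

The third contribution locates this difficulty within SPARQL. It disappears
when no filter compares two variables.

\medskip
Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:laws} lists
the laws. Section~\ref{sec:complete} proves completeness for MRA.
Section~\ref{sec:rdf} treats RDF graphs. Section~\ref{sec:no} proves the
impossibility theorem. Section~\ref{sec:related} discusses related work.

%=====================================================================
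\section{Multiset expressions and SPARQL patterns}
\label{sec:prelim}

\paragraph{Databases.}
Fix countably infinite, disjoint sets of \emph{values} and \emph{variables}.
A \emph{term} is a variable or a value. Values that appear in a query are its
\emph{constants}. A \emph{fact} is a relation name applied to values. A
\emph{database} $D$ gives each fact $f$ a multiplicity $D(f)\in\mathbb N$,
which is nonzero for finitely many facts. These facts form the \emph{support}
of $D$, and the values in them form its \emph{active domain}. In a \emph{set
database} all multiplicities are $0$ or $1$, and we identify such a database
with its support. An \emph{RDF graph} is a set database over one ternary
relation $\triple$.\footnote{The restriction on where literals may occur plays
no role. The twins of Section~\ref{sec:rdf} can be chosen of the same kind as
their originals, and Section~\ref{sec:no} needs only IRIs.}

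\paragraph{Syntax.}
We use variables as attribute names. \emph{Expressions} $E,F$ and
\emph{conditions} $c,d$ are given by
\begin{align*}
E &::= 0_X \;\mid\; R(t_1,\dots,t_n) \;\mid\; E\uplus F \;\mid\; E\bowtie F
      \;\mid\; \Sigma_x E \;\mid\; \sigma_c E,\\
c &::= \top \;\mid\; \bot \;\mid\; s\doteq t \;\mid\; \test{E} \;\mid\;
      \neg c \;\mid\; c\wedge d \;\mid\; c\vee d,
\end{align*}
where $s,t,t_i$ are terms. The operator $\Sigma_x$ projects out $x$, so a
projection $\pi_X$ is a sequence of such operators. The condition $\test{E}$
is called a \emph{test}.

Each expression has a finite set of variables $\sch(E)$, its \emph{schema}.
The schema of $0_X$ is $X$, and we usually omit the subscript. The schema of
an \emph{atom} $R(\bar t)$ is the set of its variables. The operands of
$\uplus$ must have the same schema, which is also the schema of the result.
The schema of a join is the union of the two schemas. The expression
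$\Sigma_xE$ requires $x\in\sch(E)$ and has schema $\sch(E)\setminus\{x\}$. The
expression $\sigma_cE$ requires $\var(c)\subseteq\sch(E)$ and has schema
$\sch(E)$. Here $\var(\test F)=\sch(F)$.

An expression is \emph{closed} if its schema is empty. The operator $\Sigma_x$
binds $x$, and we identify expressions that differ only in the names of bound
variables. We write $E[t/x]$ for capture-avoiding substitution and $mE$ for
the sum of $m$ copies of $E$.

\paragraph{Semantics.}
Let $\nu$ assign values to variables, and let it fix every value. The
multiplicity $\ev{E}\nu$ in a database $D$ is defined by
\begin{align*}
\ev{0}\nu&=0, & \ev{R(\bar t)}\nu&=D(R(\nu\bar t)),\\
\ev{E\uplus F}\nu&=\ev E\nu+\ev F\nu, & \ev{E\bowtie F}\nu&=\ev E\nu\cdot\ev F\nu,\\
\ev{\Sigma_xE}\nu&=\textstyle\sum_a\ev E\nu[x\mapsto a], &
\ev{\sigma_cE}\nu&=\ev E\nu\text{ if $\nu$ satisfies $c$, and $0$ otherwise.}
\end{align*}
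The assignment $\nu$ satisfies $s\doteq t$ if $\nu s=\nu t$, and it satisfies
$\test E$ if $\ev E\nu\neq0$. If $\ev E\nu\ne0$, then $\nu$ maps $\sch(E)$
into the active domain, so all sums are finite. Two expressions with the same
schema \emph{agree on} $D$ if they have the same multiplicities for all $\nu$.
The identity $E=F$ is \emph{valid} if they agree on every database.

Filter difference is $E\setminus F:=\sigma_{\neg\test F}E$. Conversely, tests
can be eliminated in favour of difference, since
$\sigma_{\test F}E=E\setminus(E\setminus(E\bowtie F))$,
$\sigma_{\neg c}E=E\setminus\sigma_cE$ and
$\sigma_{c\wedge d}E=\sigma_c\sigma_dE$ are valid. So our expressions are a
notation for the MRA of~\cite{AG}, with renaming of attributes made explicit.

\paragraph{Set semantics.}
The truth of a condition depends only on the support of the database, and it
is a first-order property of the support. In particular, the statement that an
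expression is empty is a statement about set semantics. Conversely, every
first-order sentence, with quantifiers ranging over the active domain, can be
written as a condition. Let $\mathit{Ad}(x)$ be the sum of all one-column
projections of the relations in the vocabulary. Then $\exists x\,\psi(x,\bar y)$
becomes
$\test{\Sigma_x\sigma_\psi(\mathit{Ad}(x)\bowtie\mathit{Ad}(y_1)\bowtie\cdots\bowtie\mathit{Ad}(y_k))}$.

\paragraph{SPARQL patterns.}
Expressions over $\triple$ can be written as patterns of the relational core
of SPARQL, with AND, UNION, SELECT, FILTER and EXCEPT~\cite{AG}. In the other
direction, a pattern $P$ may return mappings with different domains. Those
with domain exactly $X$ are described by an expression $P_X$, obtained by
recursion on $P$. A UNION becomes a sum, an AND becomes a sum of joins, and a
SELECT becomes a sum of projections. Once $X$ is fixed, the $\operatorname{bound}$
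tests and the errors of a filter are determined, so the filter becomes a
selection. MINUS and the unmatched part of OPTIONAL become selections by
negated tests. Equalities between two variables arise only from filters
$?x={?y}$. Patterns $P$ and $Q$ are equivalent exactly when $P_X$ and $Q_X$
agree on all RDF graphs for every $X$.

%=====================================================================
\section{The laws of the algebra}
\label{sec:laws}

\begin{table}[t]
\centering
\caption{{\sc The laws.} A scheme stands for all its well-formed instances in
which the two sides, if they are expressions, have the same schema. We write
$c\le d$ for the equation $c\wedge d=c$.\smallskip}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|}
\hline
L1 & $\uplus$ and $\bowtie$ are associative and commutative, \quad $\bowtie$ distributes over $\uplus$,\\
   & $E\uplus0=E$, \quad $E\bowtie0=0$\\ \hline
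L2 & $\Sigma_x(E\uplus F)=\Sigma_xE\uplus\Sigma_xF$, \quad $\Sigma_x0=0$, \quad $\Sigma_x\Sigma_yE=\Sigma_y\Sigma_xE$\\
L3 & $E\bowtie\Sigma_xF=\Sigma_x(E\bowtie F)$ \quad if $x\notin\sch(E)$\\ \hline
L4 & $\sigma_c(E\uplus F)=\sigma_cE\uplus\sigma_cF$, \quad $(\sigma_cE)\bowtie F=\sigma_c(E\bowtie F)$,\\
   & $\sigma_c\Sigma_xE=\Sigma_x\sigma_cE$, \quad $\sigma_c\sigma_dE=\sigma_{c\wedge d}E$\\
L5 & $E=\sigma_cE\uplus\sigma_{\neg c}E$, \quad $\sigma_\bot E=0$, \quad $\sigma_{\test E}E=E$\\ \hline
L6 & $\Sigma_x\sigma_{x\doteq t}E=E[t/x]$ \quad if $t$ is not $x$\\
L7 & $\sigma_{\bar x\doteq\bar t}\,E=\sigma_{\bar x\doteq\bar t}\,F$ \quad if $E[\bar t/\bar x]$ and $F[\bar t/\bar x]$ are the same expression\\ \hline
L8 & the equations of Boolean algebra, for conditions\\
L9 & $\test0=\bot$, \quad $\test{E\uplus F}=\test E\vee\test F$, \quad $\test{E\bowtie F}=\test E\wedge\test F$,\\
   & $\test{\sigma_cE}=c\wedge\test E$, \quad $\test{E[t/x]}\le\test{\Sigma_xE}$\\
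L10 & $(t\doteq t)=\top$, \quad $(a\doteq b)=\bot$ for distinct values $a,b$, \quad $(s\doteq t)\wedge c[s/x]\le c[t/x]$\\ \hline
\end{tabular}
\label{table:laws}
\end{table}

\begin{definition}[Derivability]
An equation is \emph{derivable}, written $\vdash E=F$, if it follows from the
laws of Table~\ref{table:laws} by reflexivity, symmetry, transitivity and
replacement of equals by equals in well-formed expressions and conditions. For
a closed expression $W$, we write $W=0\vdash E=F$ if the premise $W=0$ may
also be used.
\end{definition}

Each law holds in every database under every assignment, directly by the
semantics. So derivations are \emph{sound}: if $W=0\vdash E=F$, then $E$ and
$F$ agree on every database on which $W$ is empty.

We use the following consequences of L1, L4, L5, L8 and L9 without further
comment.
\begin{itemize}
\item $\vdash\sigma_\top E=E$ and $\vdash\sigma_c0=0$.
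\item If $c$ is derivably the disjunction of pairwise contradictory conditions
$d_i$, then $\vdash\sigma_cE=\biguplus_i\sigma_{d_i}E$.
\item If $\vdash\test E\le c$, then
$\vdash\sigma_cE=\sigma_c\sigma_{\test E}E=\sigma_{\test E}E=E$.
\item The equations $E=0$ and $\test E=\bot$ are derivable from each other.
\end{itemize}

A \emph{block} is an expression $\Sigma_{\bar y}\sigma_cA$, where $A$ is a
join of one or more atoms. The condition $c$ is arbitrary and may contain
nested tests.

\begin{lemma}
\label{lem:blocks}
Every expression is derivably equal to a finite, possibly empty, sum of
blocks.
\end{lemma}

\begin{proof}
We use induction on the expression and leave its conditions untouched. An atom
$A$ equals $\sigma_\top A$. The cases $0$ and $\uplus$ are immediate. A
projection is distributed over the sum by L2, and a selection is moved into
each block by L4. For a join, distribute by L1, rename the bound variables
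apart, and move the projections and selections outward by L3 and L4.
\end{proof}

The next lemma cuts several blocks into common pieces while respecting their
symmetries. If $\gamma$ permutes variables, then $\gamma c$ and $\gamma B$
denote the results of replacing each free variable $y$ by $\gamma(y)$. Thus
$\nu$ satisfies $\gamma c$ exactly when $\nu\circ\gamma$ satisfies $c$.

\begin{lemma}
\label{lem:cells}
Let $B$ be an expression, let $\bar y$ be variables of its schema, and let
$\Gamma$ be a group of permutations of $\bar y$ such that $\vdash\gamma B=B$
for all $\gamma\in\Gamma$. Let $c_1,\dots,c_m$ be conditions over $\sch(B)$.
One can compute Boolean combinations $d_1,\dots,d_r$ of the conditions
$\gamma c_j$ such that:
\begin{enumerate}
\item[(a)] each $\Sigma_{\bar y}\sigma_{c_j}B$ is derivably a sum of copies of
the expressions $\Sigma_{\bar y}\sigma_{d_i}B$;
\item[(b)] if, over some set of facts, $\nu$ satisfies $d_i$ and
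$\nu\circ\gamma$ satisfies $d_{i'}$ with $\gamma\in\Gamma$, then $i=i'$.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{cell} is a choice, for each pair $(\gamma,j)$, of one of $\gamma c_j$
and $\neg\gamma c_j$. We read a cell as the conjunction of its choices.
Distinct cells are contradictory, and $c_j$ is the disjunction of the cells
that choose it positively at $(\mathrm{id},j)$. Applying $\beta\in\Gamma$ to a
cell moves the choice made at $(\gamma,j)$ to $(\beta\gamma,j)$, so $\Gamma$
acts on the cells. Let $d_1,\dots,d_r$ contain one cell from each orbit.

For a cell $d$, renaming the bound variables and reordering the projections
gives
\[
\vdash\ \Sigma_{\bar y}\sigma_dB=\Sigma_{\bar y}\sigma_{\gamma d}\,\gamma B
=\Sigma_{\bar y}\sigma_{\gamma d}B .
\]
So we may split $c_j$ into cells and replace each cell by the representative
of its orbit. This proves (a). In (b), $\nu$ satisfies both of the cells $d_i$
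and $\gamma d_{i'}$. They are therefore the same cell, and $i=i'$.
\end{proof}

%=====================================================================
\section{Completeness for MRA}
\label{sec:complete}

\subsection{A common decomposition}

Take an indeterminate $z_f$ for each fact $f$. Let $T=\Sigma_{\bar y}\sigma_cA$
be a block with schema $\bar x$, let $S$ be a set of facts, and let $\bar a$ be
values for $\bar x$. Put
\[
P_T^{S,\bar a}=\sum_\nu\ \prod_{\alpha\text{ atom of }A}z_{\nu\alpha}.
\]
The sum ranges over the assignments $\nu$ to $\bar x\bar y$ that send $\bar x$
to $\bar a$, send all atoms of $A$ into $S$, and satisfy $c$ in $S$. Repeated
atoms give repeated factors. Conditions are first-order, so this also makes
sense for infinite $S$, as a formal series. If $D$ has support $S$, then the
multiplicity of $\bar a$ in $T$ is the value of $P_T^{S,\bar a}$ at
$z_f=D(f)$.

\begin{lemma}
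\label{lem:decomp}
From expressions $E,F$ with the same schema $\bar x$ one can compute blocks
$T_1,\dots,T_r$ and natural numbers $m_i,n_i$ such that
\[
\vdash E=\biguplus_i m_iT_i,\qquad \vdash F=\biguplus_i n_iT_i,
\]
and, for all $S$ and $\bar a$, no monomial occurs in two of the series
$P_{T_i}^{S,\bar a}$.
\end{lemma}

\begin{proof}
Let $C$ be the set of constants of $E$ and $F$. Write both expressions as sums
of blocks by Lemma~\ref{lem:blocks}.

\emph{Step 1: equalities.}
An \emph{equality type} of a tuple of variables is a satisfiable conjunction
that decides every equality among these variables and the constants in $C$.
By L10, $\doteq$ is derivably an equivalence relation that separates distinct
constants. So $\top$ is derivably the disjoint disjunction of the equality
types. Split each block according to the equality type of $\bar x\bar y$. If
the type makes a bound variable equal to another variable or to a constant,
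remove that variable by L6, and repeat. Every block now has the form
\[
\Sigma_{\bar y}\,\sigma_c\,\sigma_{\eta\wedge\new(\bar y)}A .
\]
Here $\eta$ is an equality type of $\bar x$, and $\new(\bar y)$ says that the
variables $\bar y$ differ from each other, from $\bar x$ and from $C$.

\emph{Step 2: similar blocks.}
For each $\eta$ choose a representative of each of its classes, taking the
constant if the class contains one. Let $A^\eta$ be the multiset of atoms of
$A$ after each variable of $\bar x$ is replaced by its representative. If two
joins $A,A'$ have the same schema and $A^\eta=A'^\eta$, then reordering by L1
and applying L7 gives
\begin{equation}
\label{eq:leibniz}
\vdash\sigma_\eta A=\sigma_\eta A'.
\end{equation}
Call two blocks \emph{similar} if they have the same $\eta$ and some bijection
between their bound variables carries one multiset $A^\eta$ onto the other. By
renaming bound variables and using (\ref{eq:leibniz}), we write all blocks of
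one similarity class, from both $E$ and $F$, as $\Sigma_{\bar y}\sigma_{c_j}B$
with a single expression $B=\sigma_{\eta\wedge\new(\bar y)}A$.

Let $\Gamma$ be the group of permutations of $\bar y$ that preserve $A^\eta$.
By (\ref{eq:leibniz}), $\vdash\gamma B=B$ for $\gamma\in\Gamma$. Apply
Lemma~\ref{lem:cells} to each similarity class. Let $T_1,\dots,T_r$ be all the
resulting expressions $\Sigma_{\bar y}\sigma_{d}B$, with their two selections
merged. Part (a) of that lemma gives the numbers $m_i$ and $n_i$.

\emph{Step 3: no common monomial.}
Suppose that assignments $\nu$ for $T_i$ and $\nu'$ for $T_{i'}$ produce the
same monomial, that is, the same multiset $M$ of facts. Both send $\bar x$ to
$\bar a$, so the two blocks have the same $\eta$. Every bound variable occurs
in an atom. Hence $\nu$ maps $\bar y$ bijectively onto the values of $M$
outside $\bar a\cup C$, and $\nu'$ does the same with $\bar y'$. Let
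$\gamma\colon\bar y'\to\bar y$ be the bijection with $\nu'=\nu\circ\gamma$.
Then $\nu(\gamma A'^\eta)=M=\nu(A^\eta)$. Now $\nu$ is injective on the set
formed by $\bar y$, $C$ and the representatives, so $\gamma A'^\eta=A^\eta$.
The two blocks therefore come from the same similarity class, and
$\gamma\in\Gamma$. Lemma~\ref{lem:cells}(b) gives $i=i'$.
\end{proof}

\subsection{Completeness relative to set semantics}

We can now state the main theorem.

\begin{theorem}
\label{thm:relative}
From MRA expressions $E,F$ with the same schema one can compute a closed
expression $W$ such that:
\begin{enumerate}
\item[(a)] $W=0\vdash E=F$;
\item[(b)] for every finite set $S$ of facts, $E$ and $F$ agree on all
databases with support $S$ if and only if $W$ is empty on $S$.
\end{enumerate}
In particular, an MRA identity is valid if and only if it is derivable from
one premise $W=0$ that holds in all finite set databases.
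\end{theorem}

\begin{proof}
Take the decomposition of Lemma~\ref{lem:decomp} and put
\begin{equation}
\label{eq:W}
W=\biguplus_{i\,:\,m_i\neq n_i}\Sigma_{\bar x}T_i .
\end{equation}
If $m_i\ne n_i$, then $\vdash\test{T_i}\le\test W$ by L9, so $T_i=0$ follows
from $W=0$. After these blocks are deleted, the two sums coincide. This proves
(a), and by soundness the ``if'' part of (b).

Suppose that $W$ is not empty on $S$. Then $P_{T_i}^{S,\bar a}\neq0$ for some
$\bar a$ and some $i$ with $m_i\neq n_i$. No monomial is shared, so
$\sum_i(m_i-n_i)P_{T_i}^{S,\bar a}$ is a nonzero polynomial. It is nonzero at
some tuple of positive integers. This tuple is a database with support $S$ on
which $E$ and $F$ disagree.
\end{proof}

Part (b) treats each support separately. So the theorem also holds under any
integrity constraints that restrict supports but not multiplicities.

\subsection{Completeness without a premise}

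By Trakhtenbrot's theorem the valid identities are not recursively enumerable,
so the premise cannot always be dropped. We now determine what the laws derive
by themselves. The next lemma adapts Henkin's proof~\cite{Henkin} of the
completeness of first-order logic.

\begin{lemma}
\label{lem:henkin}
If a closed expression $W$ is empty on every set of facts, finite or infinite,
then $\vdash W=0$.
\end{lemma}

\begin{proof}
Call $G$ \emph{consistent} if $G=0$ is not derivable, and assume that $W$ is
consistent. Let $C$ be its set of constants. List all conditions over the
relations of $W$ with constants in $C$, each of them infinitely often. We
build consistent expressions $G_0=W,G_1,\dots$ with increasing schemas and
with $\vdash\test{G_{n+1}}\le\test{G_n}$.

Let $c$ be the $n$th condition. If $\var(c)\not\subseteq\sch(G_n)$, put
$G_{n+1}=G_n$. Otherwise, by L5, one of $\sigma_cG_n$ and $\sigma_{\neg c}G_n$
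is consistent. Call it $G'$. Put $G_{n+1}=G'$, except when $G'=\sigma_cG_n$ and
$c=\test{\Sigma_xH}$. In that case rename $x$ so that $x\notin\sch(G_n)$, and
put $G_{n+1}=G'\bowtie H$. This expression is consistent. Otherwise L2 and L3
give $G'\bowtie\Sigma_xH=0$, hence $\test{G'}\wedge c=\bot$. Since
$\test{G'}\le c$, this gives $G'=0$.

Let $U=\bigcup_n\sch(G_n)$. Let $\Theta$ be the set of listed conditions $c$
with variables in $U$ such that $\vdash\test{G_n}\le c$ for some $n$. This set
is closed under conjunction and derivable consequence, and it contains exactly
one of $c$ and $\neg c$. If it contains $\test{\Sigma_xH}$, then by
construction it contains $\test{H[u/x]}$ for some $u\in U$.

By L10 there is a map $\nu$ from $U\cup C$ to values that fixes $C$ and has
$\nu s=\nu t$ exactly when $(s\doteq t)\in\Theta$. Put
$S=\{R(\nu\bar t):\test{R(\bar t)}\in\Theta\}$. We claim that a listed
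condition with variables in $U$ belongs to $\Theta$ if and only if $\nu$
satisfies it in $S$.

We use induction on the number of operators. The claim holds for equalities by
the choice of $\nu$, and for tests of atoms by the last law of L10. The
Boolean cases and the tests of $0$, $\uplus$, $\bowtie$ and $\sigma$ follow
from L8 and L9. If $\test{\Sigma_xH}\in\Theta$, its witness $u$ shows that it
is satisfied. Conversely, suppose that it is satisfied. The witnessing value
lies in the active domain of $S$, so it is $\nu t$ for some $t\in U\cup C$.
Then $\test{H[t/x]}\in\Theta$ by induction, and $\test{\Sigma_xH}\in\Theta$ by
L9.

Since $\test W\in\Theta$, the expression $W$ is not empty on $S$.
\end{proof}

A \emph{weighted database} gives each fact a nonnegative real multiplicity,
and its support may be infinite. Expressions are evaluated as before, in
$[0,\infty]$ with $0\cdot\infty=0$.

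\begin{theorem}
\label{thm:absolute}
An MRA identity is derivable if and only if it holds on all weighted
databases.
\end{theorem}

\begin{proof}
The laws remain true on weighted databases. Indeed, in $[0,\infty]$ sums can
be rearranged and products distribute over them, a sum is zero only if all its
terms are, and there are no zero divisors.

For the converse, let $W$ be as in (\ref{eq:W}). By Lemma~\ref{lem:henkin} and
Theorem~\ref{thm:relative}(a), it suffices to show that $W$ is empty on every
set $S$ of facts. Suppose that it is not. Then, for some $\bar a$, some
monomial has different coefficients in the series
$\sum m_iP_{T_i}^{S,\bar a}$ and $\sum n_iP_{T_i}^{S,\bar a}$. Let $S_0$ be the
finite set of facts in this monomial. The parts of the two series that involve
only facts of $S_0$ are different polynomials. Give the facts of $S_0$ positive
weights at which these polynomials differ.

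Give the $k$th fact of $S\setminus S_0$ the weight $\varepsilon2^{-k}$. The two
series have bounded degree. They also have bounded coefficients, since a
monomial arises in $T_i$ from at most $|\bar y|!$ assignments. So all the
remaining monomials together contribute $O(\varepsilon)$. For small
$\varepsilon>0$ the expressions disagree, a contradiction.
\end{proof}

Call an expression \emph{unnested} if no test occurs inside another test. In
terms of difference, the second operand of a difference contains no
difference. It may contain projections and inequalities.

\begin{corollary}
\label{cor:flat}
An identity between unnested MRA expressions is valid if and only if it is
derivable.
\end{corollary}

\begin{proof}
Let $E=F$ be valid. Every test in the blocks $T_i$ of Lemma~\ref{lem:decomp}
is a substitution instance of a test of $E$ or $F$, so it contains no further
test. Such a test stays true when facts are added, and if it is true in $S$
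then it is true in a finite subset of $S$. Suppose that $\nu$ shows some $T_i$
to be nonempty on $S$. Keep the images of its atoms, and finitely many facts
that witness the tests satisfied by $\nu$. In this finite set all tests keep
their truth values under $\nu$, so $T_i$ is still nonempty. By
Theorem~\ref{thm:relative}(b), $W$ is empty on all finite sets, and hence it
is empty on all sets. Now apply Lemma~\ref{lem:henkin} and
Theorem~\ref{thm:relative}(a).
\end{proof}

%=====================================================================
\section{Patterns over RDF graphs}
\label{sec:rdf}

Theorem~\ref{thm:relative} describes the rules that hold whatever multisets
their operands produce. An RDF graph has no duplicates, so patterns over it
satisfy further identities. To treat them we add the operator $\delta$
({\tt DISTINCT}), with $\sch(\delta E)=\sch(E)$ and
$\ev{\delta E}\nu=\min(1,\ev E\nu)$. We also add three laws, which are sound
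on set databases:
\[
\text{L11}\qquad
\test{\delta E}=\test E,\qquad
F\bowtie\delta E=\sigma_{\test E}F\ \text{ if }\sch(E)\subseteq\sch(F),\qquad
\delta R(\bar t)=R(\bar t).
\]
An expression is \emph{comparison-free} if each of its equalities has a
constant on at least one side. Joins and repeated variables in atoms are
allowed. This covers all core patterns without filters $?x={?y}$, with any
nesting of OPTIONAL, MINUS, SELECT and DISTINCT.

\begin{theorem}
\label{thm:rdf}
From comparison-free expressions $E,F$ with the same schema, which may contain
$\delta$, one can compute a closed expression $W$ such that:
\begin{enumerate}
\item[(a)] $E=F$ is derivable from L1--L11 and $W=0$;
\item[(b)] $E$ and $F$ agree on all set databases if and only if $W$ is empty
on all set databases. The same holds for RDF graphs.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $C$ be the set of constants of $E$ and $F$. Apply Lemma~\ref{lem:blocks},
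treating the expressions $\delta G$ as atoms, and use L11 to put $\delta$ on
the remaining atoms of the joins. Split by L5 on the conditions $y\doteq a$,
for bound variables $y$ and $a\in C$, and remove $y$ by L6 in each positive
case. Every block now has the form $\Sigma_{\bar y}\sigma_c\sigma_gA$ with
$\bar y=y_1\dots y_k$. Here $A$ is a join of expressions $\delta G$, and $g$
says that no $y_i$ belongs to $C$. Everything is still comparison-free.

Fix $k$. Let $A_1,\dots,A_m$ be the joins in the blocks of $E$ and $F$ that
have $k$ bound variables, and let $\Gamma$ be the group of all permutations of
$\bar y$. Put $H=\biguplus_{j,\gamma}\gamma A_j$. Using L11 once for each
factor of $A_j$, and then once for $\delta H$, we derive
\[
\sigma_{\test{A_j}}\delta H=\delta H\bowtie A_j=\sigma_{\test H}A_j=A_j .
\]
So these blocks can be written as $\Sigma_{\bar y}\sigma_{c\wedge\test{A_j}}B$
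with $B=\sigma_g\delta H$, and $\gamma B=B$ is derivable for all
$\gamma\in\Gamma$. Apply Lemma~\ref{lem:cells} for each $k$. We obtain
expressions $T_i=\Sigma_{\bar y}\sigma_{d_i}B$ and derivable equations
$E=\biguplus m_iT_i$ and $F=\biguplus n_iT_i$. Define $W$ by (\ref{eq:W}).
Then (a) and the ``if'' part of (b) follow as in Theorem~\ref{thm:relative}.

Suppose that $W$ is not empty on a set database $S$. Choose $\bar a$ in the
answer of some $T_i$ with $m_i\ne n_i$. For each value $b\notin C$ of the
active domain choose an integer $w_b\geq1$, and add $w_b-1$ new \emph{twins}
of $b$. Let $h$ send each twin to its original and fix the old values and $C$.
Let $S[w]$ consist of all facts over the old values and their twins whose
image under $h$ is in $S$.

Let $\nu$ take values in $C$ and the active domain of $S[w]$. Then $\nu$
satisfies a comparison-free condition in $S[w]$ if and only if $h\circ\nu$
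satisfies it in $S$. This follows by induction on the condition, since
constants have no twins and $h$ maps one active domain onto the other. The
multiplicities of $B$ are $0$ or $1$. So the multiplicity of $\bar a$ in $T_i$
over $S[w]$ is
\[
\sum_\nu w_{\nu y_1}\cdots w_{\nu y_k},
\]
where $\nu$ ranges over the assignments that extend $\bar a$ and satisfy
$d_i\wedge\test B$ in $S$. Two assignments that give the same monomial have
the same $k$ and differ by a permutation of $\bar y$. By
Lemma~\ref{lem:cells}(b) they belong to the same $T_i$. The multiplicities of
$\bar a$ in $E$ and $F$ are therefore different polynomials in $w$, and $E$
and $F$ disagree on some $S[w]$.
\end{proof}

%=====================================================================
\section{Beyond MRA there is no complete calculus}
\label{sec:no}

We want to exclude every possible choice of laws, so we use a broad notion of
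proof.

\begin{definition}[Proof system]
\label{def:system}
A \emph{proof system} for a language is a recursively enumerable set
$\mathcal P$ of pairs $(\theta,\,E=F)$, where $\theta$ is a first-order
sentence and $E,F$ are expressions of the language.
\begin{itemize}
\item It is \emph{sound} if, for each of its pairs, $E$ and $F$ agree on every
database whose support satisfies $\theta$.
\item It is \emph{complete} if every valid identity occurs in a pair whose
$\theta$ holds in all finite set databases.
\end{itemize}
\emph{Over RDF graphs}, all databases in this definition, including those in
the definition of validity, are RDF graphs.
\end{definition}

The sentence $\theta$ is the conjunction of the facts about set semantics that
a proof uses. Every calculus with effective axioms and rules that are sound on
each database gives a sound proof system. Its rules may include cancellation,
induction or arithmetic. Theorems~\ref{thm:relative} and~\ref{thm:rdf} give
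sound and complete proof systems, with $\theta=\neg\test W$.

The operators {\tt INTERSECT ALL}, lattice union and {\tt EXCEPT ALL} combine
multiplicities $m,n$ into $\min(m,n)$, $\max(m,n)$ and $\max(0,m-n)$
respectively. The remaining operators surveyed in~\cite{AG} are the set
versions of union, intersection and difference, and each of them defines
$\delta$. This section proves the following result.

\begin{theorem}
\label{thm:no}
There is no sound and complete proof system for any of the following:
\begin{enumerate}
\item[(a)] MRA with one of {\tt INTERSECT ALL}, lattice union and
{\tt EXCEPT ALL};
\item[(b)] MRA with {\tt DISTINCT};
\item[(c)] MRA expressions, and hence core SPARQL patterns, over RDF graphs.
\end{enumerate}
\end{theorem}

Let $p,p'$ be nonzero polynomials in $n_1,\dots,n_k$, $k\ge1$, with natural
coefficients. Call the pair \emph{solvable} if $p(\bar n)=p'(\bar n)$ for some
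positive integers $\bar n$. By Matiyasevich's theorem~\cite{Mat}, the
unsolvable pairs are not recursively enumerable. We will show that a sound and
complete proof system would enumerate them.

\subsection{A certificate of equal size}

Fix $p,p'$ and two further unknowns $a,b$. Write $pa+p'b$ and $pb+p'a$ as sums
of monomials with coefficient $1$, repeating monomials as needed. Let $g$ be
the largest degree of these monomials.

We use unary relations $N_1,\dots,N_k,A,B$, called the \emph{sorts} of the
unknowns $n_1,\dots,n_k,a,b$. We also use a unary relation for each occurrence
of a monomial, a unary relation $Z$, and binary relations
$\mathit{pr}_1,\dots,\mathit{pr}_g$, $\mathit{edge}$, $\mathit{left}$ and
$\mathit{right}$. Let $X$ be the union of the relations for the monomials of
$pa+p'b$, and let $Y$ be the union of those for $pb+p'a$. Let $\varphi$ be a
first-order sentence that says the following.
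\begin{enumerate}
\item The unary relations are nonempty and pairwise disjoint.
\item For each monomial of degree $l$, the relations
$\mathit{pr}_1,\dots,\mathit{pr}_l$ are functions on its unary relation.
Together they map it bijectively onto the product of the sorts of its $l$
factors.
\item $\mathit{edge}\subseteq Z\times Z$, and $\mathit{left}\colon Z\to X$ and
$\mathit{right}\colon Z\to Y$ are functions.
\item For every $z\in Z$, $\mathit{left}$ maps the out-neighbours of $z$
bijectively onto $X$, and $\mathit{right}$ maps the in-neighbours of $z$
bijectively onto $Y$.
\end{enumerate}
In a finite model of $\varphi$ the number of edges equals both $|Z||X|$ and
$|Z||Y|$. If $\bar n,a,b$ are the sizes of the sorts, we get
\begin{equation}
\label{eq:balance}
0=|X|-|Y|=\bigl(p(\bar n)-p'(\bar n)\bigr)(a-b).
\end{equation}

Call positive integers $(\bar n,a,b)$ \emph{balanced} if the product in
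(\ref{eq:balance}) is zero. For a balanced tuple and $L\ge2$ we define a model
$S(\bar n,a,b,L)$ of $\varphi$. Take sorts of the given sizes, and call their
elements \emph{points}. For each monomial take a separate copy of the
corresponding product, with its projections. Then $|X|=|Y|=d$ for some $d$.
Fix any bijections $\xi\colon\{1,\dots,d\}\to X$ and
$\zeta\colon\{1,\dots,d\}\to Y$.

The set $Z$ is a wrapped butterfly graph. A \emph{vertex} is a pair $(i,w)$,
where $i\in\mathbb Z_L$ is its \emph{level} and $w$ is a word over
$\{1,\dots,d\}$ whose positions are indexed by $\mathbb Z_L$. There is an edge
from $(i,w)$ to $(i+1,v)$ if $v$ and $w$ agree outside position $i$. Put
\[
\mathit{left}(i,w)=\xi(w_{i-1}),\qquad \mathit{right}(i,w)=\zeta(w_i).
\]
An out-neighbour $(i+1,v)$ of $(i,w)$ is determined by the free choice of
$v_i$, and $\mathit{left}$ reads this letter. An in-neighbour $(i-1,v)$ is
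determined by the free choice of $v_{i-1}$, and $\mathit{right}$ reads this
letter. So $\varphi$ holds.

A letter is written as an element of $X$, and is read as an element of $Y$
only after a trip around all the levels. For large $L$, first-order logic
cannot follow it that far. The next lemma makes this precise.

\begin{lemma}
\label{lem:game}
Let $q\ge1$, $L=2^{q+2}$ and $s=g\,2^{q+1}$. Let $(\bar n,a,b)$ and
$(\bar n',a',b')$ be balanced, with $a,a'\geq s$. Suppose that corresponding
entries are either equal or both at least $s$. Then $S(\bar n,a,b,L)$ and
$S(\bar n',a',b',L)$ satisfy the same first-order sentences of quantifier rank
at most $q$.
\end{lemma}

\begin{proof}
We give a winning strategy for Duplicator in the Ehrenfeucht--Fra\"iss\'e game
with $q$ rounds~\cite{Libkin}. Primes refer to the second structure. Note that
$d\geq a\ge s>q$, and likewise $d'>q$. For $0\le t<L/2$, say that the positions
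$i,\dots,i+t-1$ \emph{separate} the levels $i$ and $i+t$.

Duplicator keeps a sort-preserving partial injection $f$ between the points of
the two structures. We extend $f$ coordinatewise, within each monomial, to the
elements of $X\cup Y$ whose coordinates are all in its domain. The extension
is also injective. A chosen element outside $Z$ is matched with its image
under $f$. A chosen vertex $(i,w)$ is matched with a vertex $(i,w')$ of the
same level. When $m$ rounds remain, the following hold with $r=2^m$.
\begin{enumerate}
\item[(I1)] For each chosen vertex $(i,w)$,
\[
f(\xi(w_j))=\xi'(w'_j)\ \text{ for } i-r\le j<i,\qquad
f(\zeta(w_j))=\zeta'(w'_j)\ \text{ for } i\le j<i+r .
\]
\item[(I2)] Let $(i,w)$ and $(l,v)$ be chosen vertices whose levels are at
distance at most $r$, and let $j$ be a position that does not separate these
levels. Then $w_j=v_j$ if and only if $w'_j=v'_j$.
\end{enumerate}

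Consider a round that begins with these conditions for $2r$ and must end with
them for $r$. By symmetry assume that Spoiler plays in the first structure.
The round will add at most $2rg$ points to the domain of $f$. Over the whole
game this makes fewer than $g\,2^{q+1}=s$ points, so the hypothesis on the
sizes always lets us extend $f$. If Spoiler chooses an element outside $Z$,
extend $f$ to it and answer with its image.

Suppose that Spoiler chooses $(i,w)$. Call a previously chosen vertex
\emph{close} if its level is at distance at most $r$ from $i$. We define $w'$
position by position, and check (I2) against the close vertices.

First let $i-r\le j<i$. Extend $f$ to $\xi(w_j)$ and define $w'_j$ by (I1). Let
$(l,v)$ be a close vertex such that $j$ does not separate $l$ and $i$. Then
$l-2r\le j<l$. So $f(\xi(v_j))=\xi'(v'_j)$ by the old condition (I1), and (I2)
follows from the injectivity of $f$. The positions $i\le j<i+r$ are treated in
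the same way with $\zeta$. For them, non-separation gives $l\le j<l+2r$.

Now let $j$ be any other position. Any two close vertices have levels at
distance at most $2r$, and $j$ does not separate them. By the old condition
(I2), the letters of the close vertices at position $j$ satisfy the same
equalities in both structures. If $w_j=v_j$ for some close vertex $(l,v)$, put
$w'_j=v'_j$. Otherwise let $w'_j$ differ from all these letters $v'_j$, which
is possible because $d'>q$. This establishes both conditions for $r$.

At the end $r=1$. The unary relations, the relations $\mathit{pr}_l$ and
equality outside $Z$ are preserved by the definition of $f$. Condition (I1)
shows that $\mathit{left}$ and $\mathit{right}$ are preserved. Condition (I2)
shows that $\mathit{edge}$ and equality of vertices are preserved. So the
matching is a partial isomorphism.
\end{proof}

\subsection{Proof of the theorem}

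\begin{proof}[Proof of Theorem~\ref{thm:no}]
Assume that $\mathcal P$ is sound and complete.

(a) Let $u=n_1\cdots n_k$, $P=u(2pp'+1)$ and $Q=u(p^2+p'^2)$. Then $P\le Q$
holds at all tuples of natural numbers if and only if $(p,p')$ is unsolvable.
Fix a value $o$ and read $n_i$ as the closed expression $N_i(o)$. The
polynomials $P$ and $Q$ have no constant term, so they become closed MRA
expressions. According to the available operator, let $e$ be the identity
$\min(P,Q)=P$, or $\max(P,Q)=Q$, or $\max(0,P-Q)=0$. Let
$S=\{N_1(o),\dots,N_k(o)\}$.

If $(p,p')$ is unsolvable, completeness gives a pair $(\theta,e)\in\mathcal P$
with $\theta$ true in $S$. If it is solvable, a solution is a database with
support $S$ that violates $e$, so by soundness there is no such pair.
Searching for such pairs enumerates the unsolvable $(p,p')$, a contradiction.

(b) Write $\varphi$ as a condition, and let $e$ be the identity
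\[
\sigma_\varphi\,\Sigma_x\,\delta A(x)=\sigma_\varphi\,\Sigma_x\,\delta B(x).
\]
It says that if the support satisfies $\varphi$, then $A$ and $B$ have the
same number of distinct elements. For a sentence $\theta$, let $q$ be the
larger of $1$ and its quantifier rank, and take $L$ and $s$ from
Lemma~\ref{lem:game}. Say that $\theta$ \emph{passes} if it holds in the
finitely many structures
\[
S(\bar n,s,s,L),\qquad 1\le n_1,\dots,n_k\le s .
\]
These exist because a tuple with $a=b$ is balanced. We always choose their
elements outside the constants of $\theta$, and leave all other relations
empty. Whether $\theta$ passes is decidable. We claim that
\[
(p,p')\text{ is unsolvable}\iff
(\theta,e)\in\mathcal P\text{ for some $\theta$ that passes.}
\]
The right side is recursively enumerable, so the claim gives a contradiction.

If $(p,p')$ is unsolvable, then $e$ is valid by (\ref{eq:balance}).
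Completeness gives a pair $(\theta,e)$ in which $\theta$ holds in all finite
set databases, and such a $\theta$ passes.

Conversely, let $(\theta,e)\in\mathcal P$, let $\theta$ pass, and suppose that
$p(\bar n)=p'(\bar n)$. Then $(\bar n,s,s+1)$ is balanced. Put
$n'_i=\min(n_i,s)$. The sentence $\theta$ holds in $S(\bar n',s,s,L)$, so by
Lemma~\ref{lem:game} it holds in $S(\bar n,s,s+1,L)$. This database satisfies
$\varphi$ and has $|A|\neq|B|$. It violates $e$, contrary to soundness.

(c) All relations used in (b) are unary or binary. Encode $U(x)$ as
$\triple(x,\mathrm{type},U)$ and $R(x,y)$ as $\triple(x,R,y)$, using the
relation names as IRIs. On RDF graphs the two occurrences of $\delta$ in $e$
can be dropped, so $e$ becomes an MRA identity over $\triple$.
Lemma~\ref{lem:game} carries over to the encoded structures, because
Duplicator can answer each name with itself. The argument of (b) now applies
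unchanged.
\end{proof}

The sentence $\varphi$ compares variables when it says that certain relations
are functions and bijections. By Theorem~\ref{thm:rdf}, part (c) cannot be
proved without such comparisons.

%=====================================================================
\section{Related Work and Conclusions}
\label{sec:related}

MRA and its correspondence with SPARQL and Datalog are due to Angles and
Gutierrez~\cite{AG}, and were developed further with
Hern\'andez~\cite{AGH}. Valid multiset laws were collected by Dayal et
al.~\cite{DGK} and Albert~\cite{Albert}, and for SPARQL by Schmidt et
al.~\cite{SML}. Amsterdamer et al.~\cite{ADT} and Geerts et al.~\cite{Geerts}
studied which annotation structures satisfy given lists of laws for
difference. For sets, the connection between relational algebra and algebraic
logic goes back to Imieli\'nski and Lipski~\cite{IL}.

The earlier completeness results that we know concern smaller languages or a
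different semantics. Chaudhuri and Vardi~\cite{CV} characterized multiset
equivalence of conjunctive queries by isomorphism. Green et al.~\cite{GIT}
axiomatized relational algebra over integer multiplicities, where difference
is subtraction and results may be negative. Wang et al.~\cite{SPORES} gave
complete rules for sum-product expressions. Many of our laws appear among the
U-semiring axioms of Chu et al.~\cite{UDP}, whose procedure is complete for
unions of conjunctive queries under set or multiset semantics. The closest
result to Theorem~\ref{thm:relative} is that of Wang, Pan and
Cheung~\cite{QED}. Their procedure is complete for a fragment without
difference, given an oracle for a first-order theory of the filter predicates.
Decision procedures are known for multiset queries with negated
atoms~\cite{CNS05}, and Cohen~\cite{Cohen26} bounds the size of
counterexamples for queries that mix sets and multisets.

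Several of our tools are borrowed. Reading multiplicities as polynomials is
the idea behind provenance semirings~\cite{GKT}. Splitting by equality types
is a version of the splitting by orderings used by Cohen et al.~\cite{CNS07}.
Duplicating values and interpolating is a standard method for counting
equivalence, see for example~\cite{CM}. Part (a) of Theorem~\ref{thm:no}
follows the use of Hilbert's tenth problem by Ioannidis and
Ramakrishnan~\cite{IR}. The certificate in Section~\ref{sec:no} was suggested
by the graphs of Diestel and Leader~\cite{DL}, which look locally like
butterflies but may have different in-degree and out-degree. To our knowledge,
neither completeness with unrestricted filter difference nor the
impossibility of completeness relative to set semantics was known before.

\medskip
The results give a precise sense in which the operators isolated
in~\cite{AG} belong together. Within MRA, a fixed list of rewriting steps
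reduces every multiset identity to one question about sets. With any further
operator from the usual SQL repertoire, no effective list of sound rules does
so. An equivalence prover for the larger languages will therefore miss valid
identities for a second reason, separate from Trakhtenbrot's theorem.

The results also separate two formalisms of equal expressive power. MRA over
multiset databases has a relatively complete calculus, and core SPARQL over
RDF graphs does not. When inputs have no duplicates and filters can compare
variables, first-order conditions can force arithmetic relations between
counts.

\end{document}
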